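# The Sample Cost of Label Noise for Convex Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification with a surrogate loss when the training labels are flipped with class-conditional probabilities $\rho_{\pm1}$. Liu and Tao showed that importance reweighting lets any surrogate loss keep its noise-free rate, provided that the conditional probability of the noisy labels is accurately known. We determine how much of this guarantee survives when that probability is not given. For a monotone convex loss, the answer is governed by $\Gamma(\theta)$, the loss of never predicting a probability outside $[\theta,1-\theta]$. For every function class, the rate of any proper noise-free learner can be matched, up to logarithmic factors and an additive $4\Gamma(\theta)$, with a noisy sample larger by a factor $(1-\rho_{+1}-\rho_{-1})^{-2}\theta^{-1}$. We construct classes on which no algorithm can avoid this factor. Thus a noise-free rate $n^{-1/2}$ remains $n^{-1/2}$ for the hinge loss. In the worst case it becomes $n^{-2/5}$ for the square loss, $n^{-1/3}$ for the logistic loss and $n^{-1/4}$ for the exponential loss. These exponents are exact.

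## 1 Introduction

Most classifiers are trained by minimizing a surrogate loss, and many are trained on unreliable labels. The rates of convergence of surrogate risks are well studied for correct labels. It is therefore useful to know which of these rates can be carried over to noisy labels, and how many additional examples this takes.

Random classification noise (RCN) was introduced by Angluin and Laird [1]. For its class-conditional version, Natarajan et al. [2] replaced a Lipschitz loss by an unbiased estimate and bounded the excess risk by the Rademacher complexity of the function class. Such a bound ignores the curvature of the loss and can be much slower than the noise-free rate.

Liu and Tao [3] instead weighted each noisy example by a function of the noise rates and of the conditional probability $P_{D_\rho}(\hat Y|X)$. Their Theorem 1 states that any surrogate loss then has the same rate as in the noise-free problem, if these quantities are accurately estimated. The proviso is strong. The conditional probability and the noise rates determine the Bayes predictor, so estimating them can be much harder than competing with a given class. With estimated weights, the rate stated in [3] is $n^{-1/4}$, and it requires a correctly specified model.

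We ask how far the proviso can be removed, by any algorithm. Let $\kappa=1-\rho_{+1}-\rho_{-1}$, and let $\theta$ be the smallest class probability that the loss needs to resolve at the desired accuracy. We show that label noise multiplies the sample size by at most $1/(\kappa^2\theta)$, up to logarithmic factors in sample size and accuracy. This holds for every monotone convex loss and every function class, bounded or not, with no model for the conditional probability. We also show that the factor is necessary, even if the noise rates are known and the conditional probability belongs to a known finite family. It follows that a loss keeps its polynomial rates on all classes if and only if $\Gamma(\theta)$ vanishes faster than every power of $\theta$.

### 1.1 Related Works

Van Rooyen and Williamson [4] extended unbiased losses to general corruptions. They gave lower bounds through a contraction coefficient of the noise and sufficient conditions for retaining fast rates. The closest earlier result on a change of rate is due to Wu et al. [5]. For a well-specified finite class and the logarithmic loss, they showed that the cumulative risk under randomized labels is $\tilde\Theta(\sqrt{n\log|F|})$, whereas it is at most $\log|F|$ without noise. Sima et al. [6] considered large label sets. Our results treat all monotone convex losses and arbitrary misspecified classes. Rates for the 0-1 risk under label noise are studied in [7], [8], [9], and the estimation of noise rates in [3], [10], [11].

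Bartlett and Tewari [12] showed that losses which do not estimate extreme probabilities give sparse solutions. The same feature of a loss turns out to control the cost of label noise.

Our proofs use several existing ideas. The noise-free benchmark is a relative of the offset Rademacher complexity [13], [14], which Jia et al. [15] bound from below by shattering at prescribed values. Our covering lemma is the counting argument of Alon et al. [16], in the halving form of [17]. The combination of minimax duality with mutual information follows [18], [19], and the use of information at several scales follows [20]. The main new ingredients are Lemmas 2–4. They compare noise-free and noisy prediction for an arbitrary loss and lose only the factor $1/\theta$.

Section 2 gives the setting and Section 3 the noise-free benchmark. Sections 4 and 5 state the upper and lower bounds, and Section 6 allows errors in the noise rates. All proofs are in Section 7. Section 8 evaluates the bounds for standard losses, and Section 9 concludes.

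## 2 Problem Setup

Let $D$ be a distribution of $(X,Y)\in\mathcal X\times\{\pm1\}$. The learner observes $n$ independent copies of $(X,\hat Y)$, where
$$P(\hat Y=-y\mid X,Y=y)=\rho_y,\qquad \kappa=1-\rho_{+1}-\rho_{-1}>0 .$$

Scores lie in a closed interval $\mathcal T\ni0$, which may be $\mathbb R$. Write $\ell_\pm(t)=\ell(t,\pm1)$. We assume throughout that $\ell_+$ and $\ell_-$ are nonnegative, continuous, convex and nonconstant, that $\ell_+$ is nonincreasing, and that $\ell_-$ is nondecreasing. We scale the loss so that $\ell_\pm(0)\le1$.

Let $F$ be a nonempty class of measurable functions $\mathcal X\to\mathcal T$. We assume that infima of empirical losses over $F$ are measurable. With $R_D(f)=E_D\,\ell(f(X),Y)$, the minimax excess risk under noise is
$$\mathcal E_\rho(n)=\inf_{\hat f}\sup_D\Big\{E\,R_D(\hat f)-\inf_{f\in F}R_D(f)\Big\}.$$
The supremum is over all $D$ for which the inner infimum is finite. The learner knows $F$ and, except in Section 6, the noise rates. Its output need not belong to $F$.

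Define the conditional risk and its minimum by
$$L(p,t)=p\,\ell_+(t)+(1-p)\,\ell_-(t),\qquad H(p)=\inf_{t\in\mathcal T}L(p,t).$$
The function $H$ is concave with values in $[0,1]$. For $0<p<1$, the sublevel sets of $L(p,\cdot)$ are compact. Let $u_p$ be its smallest minimizer if $p\le1/2$ and its largest minimizer otherwise. For $0<\theta\le1/4$, put
$$\Gamma_-(\theta)=\ell_-(u_\theta)-\inf\ell_-,\qquad \Gamma_+(\theta)=\ell_+(u_{1-\theta})-\inf\ell_+,\qquad \Gamma=\max(\Gamma_-,\Gamma_+).$$
Thus $\Gamma(\theta)$ is the most that can be lost by clipping a score to $[u_\theta,u_{1-\theta}]$. The *index* of the loss is
$$\nu=\sup\{s\ge0:\ \Gamma(\theta)=O(\theta^s)\text{ as }\theta\to0\}\in[0,\infty].$$
The letter $C$ denotes universal constants.

## 3 The Noise-Free Problem

The traditional algorithms considered in [3] are proper, meaning that they output a member of $F$. Let $\mathcal P(m)$ be the minimax excess risk of proper learners that receive $m$ noise-free examples. We work with a sharper benchmark, which measures how far the class can fit below the Bayes risk:
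$$\Omega(m)=\sup\ E\Big[\sum_{i=1}^jH(p_i)-\inf_{f\in F}\sum_{i=1}^j\ell(f(x_i),Y_i)\Big].$$
The supremum is over $0\le j\le m$, points $x_i\in\mathcal X$ with repetitions allowed, and independent labels with $P(Y_i=+1)=p_i\in[0,1]$. Clearly $0\le\Omega(m)\le m$.

**Lemma 1.** *For $1\le k\le m$, we have $\Omega(m)\le\Omega(k)+m\,\mathcal P(k)$. Consequently,*
$$\Omega(2^j)\le1+\sum_{i=0}^{j-1}2^{i+1}\mathcal P(2^i).$$

Hence, if some proper learner has the rate $O(m^{-\alpha})$, then $\Omega(m)/m=O(m^{-\alpha})$ for $\alpha<1$. For $\alpha=1$ there is an extra factor $\log m$.

**Remark 1.** No predictor has expected loss below $H(p_i)$ on an independent label. Therefore $\Omega(m)$ is also at most any regret bound for noise-free sequential prediction that holds at all horizons up to $m$, whether the predictor is proper or not.

## 4 Learning without the Conditional Probability

Our first main result transfers the noise-free benchmark to noisy labels.

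**Theorem 1.** *For every loss and class as in Section 2, all $n\ge2$, $1\le m\le n$ and $0<\theta\le1/4$,*
$$\mathcal E_\rho(n)\le4\Gamma(\theta)+C\big(\Omega(m)+1\big)\Big(\frac{\log n}{m}+\frac{\log^4n}{\kappa^2\theta\,n}\Big).$$

Suppose that $(\Omega(m)+1)/m\le\varepsilon$ and $\Gamma(\theta)\le\varepsilon$. Then $n=\tilde O(m/(\kappa^2\theta))$ noisy examples give excess risk $O(\varepsilon\log n)$. The bound involves no Lipschitz constant, no bound on the scores and no assumption on $D$.

**Remark 2.** The learner in Theorem 1 is improper and is obtained from a convex program of exponential size. The theorem concerns the number of examples and makes no claim about running time.

## 5 A Matching Lower Bound

Telling a class probability $0$ from $2\theta$ takes about $1/\theta$ correct labels, but about $1/(\kappa\theta)^2$ noisy ones. Our second main result turns this observation into a separation for any loss. The noise-free guarantee below holds for all distributions, and the lower bound applies to all learners. Let $\rho_{\min}=\min(\rho_{+1},\rho_{-1})$.

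**Theorem 2.** *Let $0<\theta\le1/4$, let $0<\gamma\le\Gamma_-(\theta)-\Gamma_-(\theta/2)$, and let $M\ge(4/\gamma)^4$ be an integer. There is a class of $M+1$ functions on a finite set such that*
$$\mathcal P(m)\le\gamma\min\Big\{1,\,4\sqrt{\frac{\log(M+1)}{\theta m}}\Big\}\quad\text{for all }m\ge0,$$
*whereas*
$$\mathcal E_\rho(n)\ge\frac\gamma4\quad\text{for all }n\le\frac{\rho_{\min}\log M}{4\kappa^2\theta^2}.$$
*The same holds with $\Gamma_+$ in place of $\Gamma_-$.*

At accuracy $\gamma/8$, the ratio of the two sample sizes is at least a constant times $\rho_{\min}/(\kappa^2\theta)$. The increments of $\Gamma_\pm$ over the scales $2^{-j}\theta$, $j\ge0$, sum to $\Gamma_\pm(\theta)$. For one sign and some $j$, the increment is therefore at least $\Gamma(\theta)/(2(j+1)^2)$. So whenever $\Gamma(\theta)>0$ and the noise rates are bounded away from zero, the factor in Theorem 1 is necessary, up to logarithmic factors in sample size and accuracy.

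The two theorems give an exact law for polynomial rates, which is attained on a single fixed class.

**Corollary 1.** *Fix a loss of index $\nu$ and positive noise rates.*

*(a) Let $0<\alpha\le1$. If $\Omega(m)\le m^{1-\alpha+o(1)}$, in particular if $\mathcal P(m)\le m^{-\alpha+o(1)}$, then $\mathcal E_\rho(n)\le n^{-\alpha^*+o(1)}$, where*
$$\frac1{\alpha^*}=\frac1\alpha+\frac1\nu .$$

*(b) Let $\nu<\infty$, $0<\alpha\le1/2$ and $\nu'=\max(\nu,\alpha)$. There is a class on a countable set with $\mathcal P(m)\le m^{-\alpha+o(1)}$ and*
$$\mathcal E_\rho(n)\ge n^{-\alpha\nu'/(\alpha+\nu')-o(1)}$$
*along an infinite sequence of $n$.*

*Thus $\alpha^*$ is the exact worst-case exponent when $\alpha\le\min(\nu,1/2)$ and $\nu<\infty$. Moreover, polynomial rates are preserved on every class if and only if $\nu=\infty$.*

## 6 Learning with Estimated Noise Rates

The second quantity that importance reweighting requires is the pair of noise rates. Approximate values are enough for Theorem 1.

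**Theorem 3.** *Suppose that the learner is given $\delta\ge0$ and $\hat\rho_{\pm1}\ge0$ with $\hat\kappa=1-\hat\rho_{+1}-\hat\rho_{-1}>0$. For $n,m,\theta$ as in Theorem 1, there is a learner whose expected excess risk is at most*
$$4\Gamma(\theta)+C\big(\Omega(m)+1\big)\Big(\frac{\log n}{m}+\frac{\log^4n+n\delta^2\log n}{\hat\kappa^2\theta\,n}\Big)$$
*for every $D$ and all noise rates with $|\rho_y-\hat\rho_y|\le\delta$ for $y=\pm1$.*

Estimates with error $O(\sqrt{\log n/n})$, computed on a separate sample, therefore leave the bound unchanged. Conditions under which such accuracy is available are studied in [10], [11].

## 7 Proofs

We write $Z=1_{Y=+1}$, so that $\ell(t,Y)=L(Z,t)$. The setting is symmetric under $(t,y)\mapsto(-t,-y)$. We use three elementary facts.

**(F1)** If $t\le t'$, then $L(\eta,t)-L(\eta,t')$ is nondecreasing in $\eta$, by the monotonicity of $\ell_\pm$. It follows that $u_p$ is nondecreasing in $p$ and that $\Gamma_\pm$ are nondecreasing.

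**(F2)** Every $t\in\mathcal T$ minimizes $L(q,\cdot)$ for some $q\in[0,1]$. At an endpoint take $q=0$ or $q=1$. In the interior, subgradients of $\ell_+$ and $\ell_-$ have opposite signs, so a convex combination of them vanishes. By (F1), we can take $q\le p$ if $t\le u_p$.

**(F3)** $\Gamma_\pm(\theta)\to0$ as $\theta\to0$. For $\Gamma_-$ this follows from $(1-\theta)\ell_-(u_\theta)\le\theta\ell_+(t)+\ell_-(t)$, which holds for every $t$.

### 7.1 Proof of Lemma 1

Fix $x_1,\dots,x_j$ and $p_1,\dots,p_j$ with $1\le j\le m$, and draw the labels. Draw $k$ indices independently and uniformly from $\{1,\dots,j\}$, and let $T$ be the set of indices drawn. Give the corresponding examples to a proper learner with worst-case excess risk $\varepsilon$. Its guarantee for the uniform distribution on the pairs $(x_i,Y_i)$ gives
$$E\sum_{i\le j}\ell(\hat f(x_i),Y_i)\le E\inf_{f\in F}\sum_{i\le j}\ell(f(x_i),Y_i)+m\varepsilon .$$

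Now condition on the indices. For $i\notin T$, the label $Y_i$ is independent of $\hat f$, so the expected loss at $i$ is at least $H(p_i)$. Since $\hat f\in F$ and $|T|\le k$, the expected loss on $T$ is at least $\sum_{i\in T}H(p_i)-\Omega(k)$. The left side is therefore at least $\sum_{i\le j}H(p_i)-\Omega(k)$. Letting $\varepsilon\downarrow\mathcal P(k)$ proves the first claim. The second follows by iteration from $\Omega(1)\le1$. ∎

### 7.2 Proofs of Theorems 1 and 3

Theorem 1 is the case $\delta=0$ of Theorem 3. We first define pairs of scores between which it is hard to choose even with correct labels. A class with small $\Omega$ cannot shatter many such pairs, so it is covered by few boxes whose sides contain none. Lemmas 2–4 bound the regret in terms of the information that the labels carry about these boxes.

Fix $\epsilon>0$. Let $\bar Z_b$ be the mean of $b$ independent Bernoulli variables with parameter $q$. For scores $a_0\le a_1$, define
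$$G_b(q)=H(q)-E_q\min\{L(\bar Z_b,a_0),L(\bar Z_b,a_1)\}.$$
The minimum is concave in $\bar Z_b$, and $E[\bar Z_{b'}\mid\bar Z_b]=\bar Z_b$ for $b'\le b$. Hence $G_b(q)$ is nonincreasing in $b$. For $\tau>0$, call the pair *$\tau$-hard* if $G_b(q)>\epsilon+\tau/b$ for some $b\ge1$ and $q\in[0,1]$.

**Lemma 2.** *Let $0<p<1$ and $V=p(1-p)$. Suppose that $a_0\le a_1$ is not $\tau$-hard. Let $c$ be the point of $[a_0,a_1]$ closest to $u_p$, and define the nonnegative numbers*
$$g_0=\ell_-(c)-\ell_-(a_0),\qquad g_1=\ell_+(c)-\ell_+(a_1),\qquad r_j=L(p,a_j)-L(p,c),$$
$$\Delta=\frac{g_0}p+\frac{g_1}{1-p},\qquad e=\min(r_0,p\Delta)+\min(r_1,(1-p)\Delta).$$
*Then*
$$\Delta\le17\sqrt{\tau(e+\epsilon)/V}+4\epsilon/V .$$

**Proof.** Let $\phi_j(\eta)=L(\eta,c)-L(\eta,a_j)$. These functions are affine, with $\phi_0(0)=g_0$, $\phi_1(1)=g_1$ and $\phi_j(p)=-r_j$. We claim that
$$E_p\max\{\phi_0(\bar Z_b),\phi_1(\bar Z_b)\}\le\epsilon+\tau/b\qquad\text{for all }b\ge1.\tag{1}$$
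If $c=u_p$, the left side equals $G_b(p)$. If $c=a_1<u_p$, then $\phi_1=0$ and $\phi_0$ is nonincreasing. By (F2), $c$ minimizes $L(q,\cdot)$ for some $q\le p$. Replacing $E_p$ by $E_q$ does not decrease the left side and turns it into $G_b(q)$. The case $c=a_0>u_p$ is symmetric. This proves (1).

By symmetry, assume $p\le1/2$. Put $w=V\Delta=(1-p)g_0+pg_1$ and $\bar e=e+\epsilon$. We may assume $w>4\epsilon$, and it then suffices to show that $\tau\ge V\Delta^2/(272\,\bar e)$.

*Case 1: $\bar e\le w/16$.* Since $w\le\min(p,1-p)\Delta$, we have $e=r_0+r_1$. Furthermore,
$$\phi_0(\eta)\ge g_0\frac{p-\eta}p-r_0\quad(\eta\le p),\qquad \phi_1(\eta)\ge g_1\frac{\eta-p}{1-p}-r_1\quad(\eta\ge p).$$
So the left side of (1) is at least $\frac\Delta2E|\bar Z_b-p|-e$. If $bV\ge1$, then $E(\bar Z_b-p)^4\le4V^2/b^2$, and Hölder's inequality gives $E|\bar Z_b-p|\ge\frac12\sqrt{V/b}$.

Let $x=V\Delta^2/(64\bar e^2)$ and $b=\lfloor x\rfloor$. As $xV\ge4$, we have $b\ge x/2$ and $bV\ge1$. Now (1) gives $2\bar e-e\le\epsilon+\tau/b$. Hence $\tau\ge b\bar e\ge V\Delta^2/(128\,\bar e)$.

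*Case 2: $\bar e>w/16$.* Bound the maximum in (1) from below by $\phi_0$ when $\bar Z_b=0$ and by $\phi_1$ otherwise. We have
$$\phi_1(\eta)=g_1\eta-\frac{pg_1+r_1}{1-p}(1-\eta),\qquad E\big[(1-\bar Z_b)1_{\bar Z_b>0}\big]\le(1-p)(b-1)p .$$
The left side of (1) is therefore at least
$$(1-p)^bg_0+pg_1-(b-1)p(pg_1+r_1)\ \ge\ w-(b-1)p(w+r_1).$$
For $b=1+\lfloor w/(2p(w+r_1))\rfloor$ this is at least $w/2$. Since $w>4\epsilon$, (1) gives $\tau\ge bw/4$.

If $r_1\ge(1-p)\Delta$, then $\bar e\ge\Delta/2$, so $b\ge1\ge\Delta/(2\bar e)$. Otherwise $r_1\le e$, so $w+r_1\le17\bar e$ and $b\ge\Delta/(68\bar e)$. In both cases $\tau\ge V\Delta^2/(272\,\bar e)$. ∎

We next construct a family of upper bounds on the regret against a score. Fix $0<p\le1/2$ and $u=u_p$. Call a score $a$ *left* if $a<u$ and *right* if $a\ge u$. Put $r(a)=L(p,a)-H(p)$, and define
$$\begin{aligned}
g(a)&=\ell_-(u)-\ell_-(a),&\pi_a&=p,&z_a(\eta)&=\eta/p&&\text{for left }a,\\
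g(a)&=\ell_+(u)-\ell_+(a),&\pi_a&=1-p,&z_a(\eta)&=(1-\eta)/(1-p)&&\text{for right }a.
\end{aligned}$$
For $\eta\in[0,1]$ we have $z_a(\eta)\ge0$ and $|1-z_a(\eta)|=|\eta-p|/\pi_a$. Comparing affine functions at $z_a=0$ and $z_a=1$ gives
$$L(\eta,u)-L(\eta,a)=g(a)(1-z_a(\eta))-r(a)z_a(\eta).\tag{2}$$

Let $\lambda=p/(1-p)$ and $I=\{a\ge u:r(a)\le\lambda g(a)\}$. On the right side $r$ is convex, and $g$ is concave, nondecreasing and bounded. So $I$ is an interval containing $u$, and $\sigma=\sup_{a\in I}\lambda g(a)$ is finite. Considering $a\in I$ and $a\notin I$ separately gives
$$\min(r(a),\sigma)\le\lambda g(a)\le\max(r(a),\sigma)\qquad\text{for every right }a.\tag{3}$$

Set $d(a)=\min(r(a),g(a)+\sigma)$ for left $a$, and $d(a)=r(a)$ for right $a$. For $1/2\le s\le1$, define
$$Q_s(\eta,a)=g(a)(1-z_a(\eta))-s\,d(a)z_a(\eta).$$
This is affine in $\eta$ and nonincreasing in $s$. It satisfies
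$$L(\eta,u)-L(\eta,a)\le Q_1(\eta,a),\qquad Q_s(p,a)\le0.\tag{4}$$

On each side, $g$, $r$ and $d$ are nondecreasing with the distance from $u$. A nonempty finite set $A$ of scores therefore has an element that minimizes $d$ over $A$ and is closest to $u$ among the elements on its own side. Fix such an element and call it $a^*(A)$.

**Lemma 3.** *Suppose that $A$ contains no $\tau$-hard pair, and let $1/2\le s'<s\le1$. For all $a\in A$ and $\eta\in[0,1]$,*
$$Q_s(\eta,a)\le Q_{s'}(\eta,a^*(A))+\epsilon+\frac{12\epsilon|\eta-p|}V+\frac{2000\,\tau(\eta-p)^2}{(s-s')V}.$$

**Proof.** Write $a^*=a^*(A)$ and $x=|\eta-p|$. Let $\Delta$ and $e$ be the quantities of Lemma 2 for the pair $\{a,a^*\}$. It suffices to prove
$$Q_s(\eta,a)-Q_{s'}(\eta,a^*)\le3\Delta x-\frac{s-s'}3\,e.\tag{5}$$
Indeed, the claim then follows from Lemma 2 and the inequality
$$51x\sqrt{\tau(e+\epsilon)/V}\le\frac{s-s'}3(e+\epsilon)+\frac{2000\,\tau x^2}{(s-s')V}.$$

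*Same side.* Here $c=a^*$. With $h=g(a)-g(a^*)$, we have $\Delta=h/\pi_a$ and
$$e=\min(r(a)-r(a^*),h)\le d(a)-d(a^*).$$
Since $Q_{s'}\ge Q_s$, the left side of (5) is at most
$$h(1-z_a)-s\,e\,z_a=(h+se)(1-z_a)-se\le2\Delta x-e/2 .$$

*Opposite sides.* Here $c=u$. Denote the left score by $a_0$ and the right score by $a_1$. Then $g_j=g(a_j)$, $r_j=r(a_j)$ and $p\Delta=g_0+\lambda g_1$. The two inequalities in (3) give, respectively,
$$d(a^*)\le g_0+\min(\sigma,r_1)\le p\Delta,\qquad e\le d(a_0)+2d(a_1)\le3d(a).$$
We also have $e\le2\pi_a\Delta$. For right $a$ this follows from $e\le\Delta$. For left $a$ it follows from $r_1=d(a^*)\le p\Delta$.

Consequently, $d'=\min(d(a),\pi_a\Delta)$ satisfies $d'\ge d(a^*)$ and $d'\ge e/3$. Replacing $d(a)$ by $d'$ can only increase $Q_s(\eta,a)$. So the left side of (5) is at most
$$\Big(\frac{g(a)+d'}{\pi_a}+\frac{g(a^*)+d(a^*)}{\pi_{a^*}}\Big)x-sd'+s'd(a^*)\le3\Delta x-(s-s')d'.$$
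This proves (5). ∎

Iterating Lemma 3 bounds the regret in a single round. Let $\tau_k=2^k\epsilon$.

**Lemma 4.** *On a finite probability space, let $\mathcal G_0\supseteq\dots\supseteq\mathcal G_K$ be $\sigma$-fields with $\mathcal G_K$ trivial. Let $A_0\subseteq\dots\subseteq A_K$ be random finite sets of scores, where $A_k$ is $\mathcal G_k$-measurable and contains no $\tau_k$-hard pair. Let $a\in A_0$ and $Z\in\{0,1\}$ be random, and put $p_k=E[Z\mid\mathcal G_k]$. Let $p$ be the point of $[\theta/3,1-\theta/3]$ closest to $p_K$. Then*
$$E[L(Z,u_p)-L(Z,a)]\le4\Gamma(\theta)+C(K+1)\Big(\epsilon+\frac1\theta\sum_{k=0}^{K-1}\tau_{k+1}E(p_k-p_K)^2\Big).$$

**Proof.** By symmetry, assume $p_K\le1/2$. Define
$$\psi(\eta)=1-(1-\eta)\frac{1-p}{1-p_K}.$$
This affine map has slope in $(0,1]$ and satisfies $\eta\le\psi(\eta)\le1$ and $\psi(p_K)=p$. We first show that
$$E\,Q_1(Z,a)\le E\,Q_1(\psi(Z),a)+4\Gamma(\theta).\tag{6}$$

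If $p=p_K$, then $\psi$ is the identity. Otherwise $p=\theta/3$. Let $\chi(\eta)=L(\eta,u)-L(\eta,u_\theta)$. For $t\in I$, identity (2) at $\eta=3p$ gives
$$\lambda g(t)\le L(3p,u)-L(3p,t)\le\chi(3p)=3\chi(p)-2\chi(0)\le2\Gamma(\theta).$$
Thus $\sigma\le2\Gamma(\theta)$. Every left score has $g\le\Gamma(\theta)$, and hence $g+d\le4\Gamma(\theta)$. The slope of $Q_1(\cdot,a)$ is therefore at least $-4\Gamma(\theta)/p$ for left $a$, and it is nonnegative for right $a$. Since $\psi(Z)-Z$ is nonnegative with mean at most $p$, (6) follows.

Put $\eta_{-1}=\psi(Z)$ and $a^{(-1)}=a$. For $0\le k\le K$, put $\eta_k=\psi(p_k)$ and $a^{(k)}=a^*(A_k)$. Let $s_k=1-(k+1)/(2K+2)$ for $-1\le k\le K$. Each $\eta_k$ lies in $[0,1]$ and has mean $p$, so $E|\eta_k-p|\le2V$.

As $a^{(k-1)}\in A_k$, Lemma 3 applies to it. As $a^{(k)}$ is $\mathcal G_k$-measurable and $Q$ is affine in its first argument, we obtain
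$$E\,Q_{s_{k-1}}(\eta_{k-1},a^{(k-1)})\le E\,Q_{s_k}(\eta_k,a^{(k)})+25\epsilon+\frac{4000(K+1)\tau_k}V\,E(\eta_{k-1}-p)^2 .$$
For $k=0$ we use $E(\eta_{-1}-p)^2\le V$ and $\tau_0=\epsilon$. For $k\ge1$ we use $|\eta_{k-1}-p|\le|p_{k-1}-p_K|$ and $V\ge\theta/6$. Summing over $k$ and using (4), (6) and $\eta_K=p$ completes the proof. ∎

The last lemma adapts [16], [17]. Consider a graph without loops on an alphabet $\Sigma$ of size $J$. A *cube* consists of a set $T\subseteq\{1,\dots,N\}$ and an edge for each $i\in T$. A set $\mathcal V\subseteq\Sigma^N$ *shatters* the cube if every choice of one endpoint of each of these edges is the restriction to $T$ of a member of $\mathcal V$.

**Lemma 5.** *Suppose that $\mathcal V\neq\emptyset$ shatters only cubes with $|T|\le h$. Then $\mathcal V$ is covered by at most $(NJ+1)^{h\log_2(NJ^2+1)}$ boxes $B_1\times\dots\times B_N$ in which no side $B_i$ contains an edge.*

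**Proof.** For $\mathcal W\subseteq\mathcal V$, let $\mathrm{sh}(\mathcal W)$ be the number of cubes that $\mathcal W$ shatters. If $\mathcal W\ne\emptyset$, then $1\le\mathrm{sh}(\mathcal W)\le(NJ^2+1)^h$. Put $\mathcal W_{i,a}=\{v\in\mathcal W:v_i=a\}$. For every edge $\{a,a'\}$,
$$\mathrm{sh}(\mathcal W)\ge\mathrm{sh}(\mathcal W_{i,a})+\mathrm{sh}(\mathcal W_{i,a'}).$$
This holds because the cubes counted on the right avoid $i$, and a cube counted twice can be extended by the edge $\{a,a'\}$ at $i$. Hence $B_i(\mathcal W)=\{a:\mathrm{sh}(\mathcal W_{i,a})>\mathrm{sh}(\mathcal W)/2\}$ contains no edge.

Given $v\in\mathcal V$, start from $\mathcal W=\mathcal V$. While $v_i\notin B_i(\mathcal W)$ for some $i$, replace $\mathcal W$ by $\mathcal W_{i,v_i}$. Each step keeps $v$ in $\mathcal W$ and at least halves $\mathrm{sh}(\mathcal W)$. After at most $h\log_2(NJ^2+1)$ steps, $v$ lies in $\prod_iB_i(\mathcal W)$. This box is determined by the list of pairs $(i,v_i)$ used, which gives the count. ∎

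**Proof of Theorem 3.** The constant score $0$ has excess risk at most $1$, so we may assume $\theta\ge1/n$. Put
$$N=n+1,\qquad W=\Omega(m)+1,\qquad\epsilon=W/m,\qquad K=\lceil\log_2m\rceil .$$
Fix $x_1,\dots,x_N$, and let $\Phi(y)=\inf_{f\in F}\sum_i\ell(f(x_i),y_i)$ for $y\in\{\pm1\}^N$. We construct a strategy that predicts $y_i$ from $\hat Y_1,\dots,\hat Y_{i-1}$. Its scores lie in the compact interval $U=\{t:\ell_\pm(t)\le3/\theta\}$, which contains $u_p$ for all $p\in[\theta/3,1-\theta/3]$. Its total loss is thus at most $B=3N^2$.

*Step 1: rounding.* For each $y$, choose $f_y\in F$ with total loss at most $\Phi(y)+1$. Partition $\mathcal T$ into cells according to the two integers $\lfloor m\min(\ell_\pm(t),B)\rfloor$. By monotonicity, there are at most $2mB+1\le7N^3$ cells. On a cell, each of $\ell_\pm$ is either at least $B$ throughout, or is below $B$ and varies by at most $1/m$. They cannot both be at least $B$, since $\min(\ell_+,\ell_-)\le1$ everywhere.

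Among the finitely many values $f_y(x_i)$ in a cell, choose a representative that maximizes $\max(\ell_+,\ell_-)$. Let $\Sigma$ be the set of representatives, and let $v^y\in\Sigma^N$ be the rounding of $(f_y(x_i))_{i\le N}$. Then
$$\ell_\pm(f_y(x_i))\le\ell_\pm(v_i^y)+1/m,\tag{7}$$
$$\sum_i\ell(v_i^y,y_i)\le\Phi(y)+1+N/m\qquad\text{whenever }\Phi(y)+1<B.\tag{8}$$

*Step 2: covering.* Suppose that $\mathcal V=\{v^y\}$ shatters a nonempty cube $T$ whose edges are $\tau$-hard pairs. Let $(b_i,q_i)$ witness the hardness of the pair at $i$, and let $G^i$ be its function $G$. Take integers $0\le b_i'\le b_i$ with $\sum_ib_i'\le m$. In the definition of $\Omega(m)$, repeat $x_i$ exactly $b_i'$ times, with label probability $q_i$. Shattering allows the better endpoint to be chosen at every $i$ simultaneously. So (7) and the monotonicity of $G_b$ give
$$\sum_{i\in T}b_i'\,G^i_{b_i}(q_i)\le\Omega(m)+1=W .$$
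If $\sum_ib_i\ge m$, we could choose $\sum_ib_i'=m$, and the left side would exceed $m\epsilon=W$. Hence we may take $b_i'=b_i$, which gives $|T|\tau<W$.

For $\tau=\tau_k$ this says $|T|<m2^{-k}$. By Lemma 5, $\mathcal V$ has a cover by boxes whose sides contain no $\tau_k$-hard pair, and the logarithm of its size is at most $Cm2^{-k}\log^2N$. For $k=K$ the cover is a single box.

For each $y$ and $k$, fix a box of the $k$th cover that contains $v^y$. Let $\Xi_k(y)$ be the list of these boxes at levels $k,\dots,K$. The logarithm of the number of values of $\Xi_k$ is again at most $Cm2^{-k}\log^2N$.

*Step 3: a strategy for a given prior.* Let the label vector $Y$ and the noise rates have a finitely supported joint distribution, with the rates within $\delta$ of $\hat\rho_{\pm1}$. Define
$$p_{k,i}=P(Y_i=+1\mid\hat Y_{<i},\Xi_k(Y)),\qquad q_{k,i}=P(\hat Y_i=+1\mid\hat Y_{<i},\Xi_k(Y)).$$
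Given $Y$ and the rates, the flips are independent. Therefore $|q_{k,i}-\hat\rho_{-1}-\hat\kappa p_{k,i}|\le\delta$. Since $\Xi_K$ is constant, Pinsker's inequality and the chain rule for mutual information give
$$2\sum_iE(q_{k,i}-q_{K,i})^2\le I\big(\Xi_k(Y);\hat Y_1,\dots,\hat Y_N\big)\le Cm2^{-k}\log^2N .$$
It follows that
$$\sum_iE(p_{k,i}-p_{K,i})^2\le\hat\kappa^{-2}\big(Cm2^{-k}\log^2N+8N\delta^2\big).$$

In round $i$, clip $p_{K,i}$ to $[\theta/3,1-\theta/3]$ and play the corresponding score $u_p$. Apply Lemma 4 conditionally on $\hat Y_{<i}$, with $\mathcal G_k$ generated by $\Xi_k(Y)$, with $a=v_i^Y$, and with $A_k$ equal to the intersection of the $i$th sides of the boxes in $\Xi_k(Y)$. We have $\tau_{k+1}m2^{-k}=2W$ and $\sum_{k\le K}\tau_k\le4W$. So the expected total loss exceeds $E\sum_i\ell(v_i^Y,Y_i)$ by at most $N\zeta$, where
$$\zeta=4\Gamma(\theta)+CW\Big(\frac{\log N}m+\frac{\log^4N+N\delta^2\log N}{\hat\kappa^2\theta N}\Big).$$

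*Step 4: removing the prior.* We use the following case of Fan's minimax theorem [21]. If $(\varphi_\omega)$ is a family of continuous convex functions on a compact convex subset of a Euclidean space, then $\min_v\sup_\omega\varphi_\omega(v)=\sup_\mu\min_vE_{\omega\sim\mu}\varphi_\omega(v)$, where $\mu$ ranges over finitely supported distributions.

A strategy is a point of $U^{2^N-1}$. For given labels and rates, its expected loss is a continuous convex function of that point. So a single strategy has expected total loss at most $\sum_i\ell(v_i^y,y_i)+N\zeta$ for all $y$ and all admissible rates. By (8) and the bound $B$ on its loss, its expected total loss is at most
$$\min(\Phi(y),B)+1+N/m+N\zeta .$$
At an additional cost of $1$, we can use the same strategy for all $(x_1,\dots,x_N)$ that have the same integer vector $(\lfloor\min(\Phi(y),B)\rfloor)_y$. There are finitely many such vectors, so the strategy then depends measurably on the points.

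*Step 5: the learner.* Given the noisy sample and a test point $x$, run the strategy on the sequence $(X_1,\dots,X_{i-1},x,X_i,\dots,X_n)$ with the labels $\hat Y_1,\dots,\hat Y_{i-1}$. Let $\hat f_i(x)$ be its score in round $i$, and output $\hat f=N^{-1}\sum_{i\le N}\hat f_i$.

The quantity $E\,R_D(\hat f_i)$ is the expected loss of the strategy in round $i$ on $N$ independent examples from $D$. Also, $E\,\Phi(Y)\le N\inf_{f\in F}R_D(f)$. By convexity, the expected excess risk of $\hat f$ is at most $\zeta+2/N+1/m$. This proves the theorem. ∎

### 7.3 Proof of Theorem 2

Let $u=u_\theta$, and choose $a\in[u_{\theta/2},u]$ with $\ell_-(u)-\ell_-(a)=\gamma$. Let $\mathcal X=\{\pm1\}^M$. The class consists of $f_0\equiv u$ and the functions
$$f_j(x)=\begin{cases}a,&x_j=-1,\\u,&x_j=+1,\end{cases}\qquad j=1,\dots,M.$$

*Noise-free labels.* By convexity, $L(\theta/2,a)\le L(\theta/2,u)$. Equivalently, $\ell_+(a)-\ell_+(u)+\gamma\le2\gamma/\theta$. Thus, under any distribution,
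$$S_j=\frac\theta{2\gamma}\big(\ell(f_j(X),Y)-\ell(u,Y)+\gamma\big)\in[0,1],\qquad S_0=\frac\theta2 .$$
In particular, $f_0$ has excess risk at most $\gamma$. Put $\Lambda=\log(M+1)$. It remains to treat $m\ge4\Lambda/\theta$.

Let $\mu_j$ and $\hat\mu_j$ be the true and empirical means of $S_j$, and let $t=2\sqrt{\Lambda/(\theta m)}\le1$. Since $e^{-tS_j}\le1-t(1-t/2)S_j$, we have $E\exp\big(tm[(1-t/2)\mu_j-\hat\mu_j]\big)\le1$. Jensen's inequality then gives
$$E\max_j\big[(1-t/2)\mu_j-\hat\mu_j\big]\le\frac\Lambda{tm}.$$
As $\min_j\mu_j\le\theta/2$, the empirical risk minimizer $\hat\jmath$ satisfies
$$E\mu_{\hat\jmath}-\min_j\mu_j\le\frac{t\theta}2+\frac{2\Lambda}{tm}.$$
Multiplying by $2\gamma/\theta$ gives the excess risk $4\gamma\sqrt{\Lambda/(\theta m)}$.

*Noisy labels.* Under $D_j$, let $X$ be uniform and $P(Y=+1\mid X=x)=\theta(1+x_j)$. Then
$$R_{D_j}(f_j)=\tfrac12L(0,a)+\tfrac12L(2\theta,u)=H(\theta)-\gamma/2 .$$
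The noisy label is positive with probability $q+\kappa\theta x_j$, where $q=\rho_{-1}+\kappa\theta$ and $q(1-q)\ge\rho_{\min}/2$.

Let $P_0$ be the law of a sample in which the noisy labels are independent of the inputs and positive with probability $q$. Let $\xi_j$ be the likelihood ratio of the noisy sample from $D_j$ with respect to $P_0$. By the assumption on $n$,
$$E_0\,\xi_j^2=\Big(1+\frac{\kappa^2\theta^2}{q(1-q)}\Big)^n\le\sqrt M .$$

Draw $j$ uniformly from $\{1,\dots,M\}$. Given the sample and a new input $X'$, the probability that its true label is positive is $\hat\eta=\theta\big(1+\sum_j\xi_jX_j'/\sum_j\xi_j\big)$. The coordinates of $X'$ are independent signs, so
$$E|\hat\eta-\theta|=\theta\,E_0\Big|\frac1M\sum_j\xi_jX_j'\Big|\le\theta M^{-1/4}.$$
Since $H$ is concave with values in $[0,1]$, we have $H(\eta)\ge H(\theta)-|\eta-\theta|/\theta$. Every learner therefore has average risk at least
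$$E\,H(\hat\eta)\ge H(\theta)-M^{-1/4}\ge H(\theta)-\gamma/4 .$$
Its expected excess risk is at least $\gamma/4$ for some $D_j$. The statement for $\Gamma_+$ follows by symmetry. ∎

### 7.4 Proof of Corollary 1

(a) Iterating Lemma 1 from a large fixed sample size shows that the assumption on $\mathcal P$ implies the one on $\Omega$. There is nothing further to prove if $\nu=0$. Otherwise fix $0<s<\nu$, and apply Theorem 1 with $\theta=n^{-\alpha/(\alpha+s)}$ and $m=\lceil\theta n\rceil$. Every term is at most $n^{-\alpha s/(\alpha+s)+o(1)}$. Now let $s\uparrow\nu$.

(b) By symmetry, we may assume that $\Gamma_-(\theta)$ is not $O(\theta^s)$ for any $s>\nu$. Let $\theta_k=2^{-k}$ for $k\ge2$. By (F3), $\Gamma_-(\theta_k)$ is the sum of its dyadic increments. There is hence an infinite set of $k$ along which
$$\gamma_k=\min\{\theta_k^{\nu'},\,\Gamma_-(\theta_k)-\Gamma_-(\theta_k/2)\}=\theta_k^{\nu'+o(1)} .$$
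Since $\nu'\ge\alpha$, we can choose $M_k\ge(4/\gamma_k)^4$ for these $k$ with $\log M_k=\theta_k^{1-\nu'/\alpha+o(1)}$. Let $(\mathcal X_k,F_k)$ be given by Theorem 2. On the disjoint union of the sets $\mathcal X_k$, let $F$ consist of all functions whose restriction to each $\mathcal X_k$ lies in $F_k$.

For the lower bound, use distributions supported on $\mathcal X_k$. Theorem 2 gives $\mathcal E_\rho(n_k)\ge\gamma_k/4$ for sample sizes $n_k=\theta_k^{-1-\nu'/\alpha+o(1)}$. This is the stated bound.

For the upper bound, learn each block separately. If block $k$ receives $j$ noise-free examples, Theorem 2 and the inequality $\min(1,x)\le x^{2\alpha}$ bound its conditional excess risk by $\min\{\gamma_k,2^{o(k)}(j+1)^{-\alpha}\}$. If the block has probability $w>0$, then $j$ is binomial and
$$w\,E(j+1)^{-\alpha}\le w(mw)^{-\alpha}\le m^{-\alpha}.$$
Therefore $\mathcal P(m)\le\sum_k\min\{\gamma_k,2^{o(k)}m^{-\alpha}\}$. Splitting the sum at $k=(\alpha/\nu')\log_2m$ gives $\mathcal P(m)\le m^{-\alpha+o(1)}$. ∎

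## 8 Examples

Table 1 evaluates the results for four standard losses. In each case $\Gamma$ is found by minimizing $L(\theta,\cdot)$. The fourth column is the worst-case factor by which fixed positive noise rates increase the sample size at accuracy $\varepsilon$, up to logarithms. The last column is the worst-case noisy rate over classes with noise-free rate $n^{-1/2}$, up to factors $n^{o(1)}$.

**Table 1.** The cost of label noise for standard surrogate losses.

| Loss | $\Gamma(\theta)$ | $\nu$ | Sample factor | $n^{-1/2}$ becomes |
|---|---|---|---|---|
| Hinge | $0$ | $\infty$ | $1$ | $n^{-1/2}$ |
| Squared hinge, or square on $[-1,1]$ | $4\theta^2$ | $2$ | $\varepsilon^{-1/2}$ | $n^{-2/5}$ |
| Logistic | $-\log(1-\theta)$ | $1$ | $\varepsilon^{-1}$ | $n^{-1/3}$ |
| Exponential | $\sqrt{\theta/(1-\theta)}$ | $1/2$ | $\varepsilon^{-2}$ | $n^{-1/4}$ |

The square loss on $[-1,1]$ is bounded, smooth and strongly convex, so these properties do not protect a rate from label noise. Restricting the scores so that they never express extreme probabilities does. For the logistic loss on $\mathcal T=[-R,R]$, we have $\Gamma(\theta)=0$ for $\theta\le1/(1+e^R)$. All polynomial rates are then preserved, with a sample factor of order $e^R/\kappa^2$.

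For the logistic loss on $\mathbb R$ and a finite class, the expectation defining $\Omega$ is that of a maximum of $|F|$ log-likelihood ratios, so $\Omega(m)\le\log|F|$. Theorem 1 then gives $\mathcal E_\rho(n)=\tilde O(\kappa^{-1}\sqrt{\log|F|/n})$. This recovers the rate of [5] without assuming that the class is well specified.

## 9 Conclusions and Future Work

We determined how far the rate guarantee of importance reweighting extends when the conditional probability of the noisy labels is not supplied. In the worst case over function classes, label noise costs a factor $1/(\kappa^2\theta)$ in sample size, up to logarithms, where $\Gamma(\theta)$ is the target accuracy. Hinge-type losses keep their polynomial rates on every class. The square, logistic and exponential losses do not, whatever algorithm is used.

Three questions remain. Our learner is improper and inefficient, and we do not know whether a weighted empirical risk minimizer can achieve Theorem 1. Our benchmark covers proper learners and sequential predictors, but not every improper noise-free learner. Finally, we have not determined which logarithmic factors are necessary.

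## References

[1] D. Angluin and P. Laird, "Learning from noisy examples," *Machine Learning*, vol. 2, 1988.

[2] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," *NIPS*, 2013.

[3] T. Liu and D. Tao, "Classification with noisy labels by importance reweighting," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 38, 2016. arXiv:1411.7718.

[4] B. van Rooyen and R. C. Williamson, "A theory of learning with corrupted labels," *JMLR*, vol. 18, 2018. Earlier version: arXiv:1504.00091.

[5] C. Wu, Y. Wang, A. Grama, and W. Szpankowski, "Learning functional distributions with private labels," *ICML*, 2023.

[6] J. Sima, C. Wu, O. Milenkovic, and W. Szpankowski, "Online distribution learning with local private constraints," arXiv:2402.00315, 2024.

[7] T. I. Cannings, Y. Fan, and R. J. Samworth, "Classification with imperfect training labels," *Biometrika*, vol. 107, 2020.

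[8] H. W. J. Reeve and A. Kabán, "Classification with unknown class-conditional label noise on non-compact feature spaces," *COLT*, 2019.

[9] Y. Zhu, J. Zhang, A. Gangrade, and C. Scott, "Label noise: Ignorance is bliss," arXiv:2411.00079, 2024.

[10] C. Scott, "A rate of convergence for mixture proportion estimation, with application to learning from noisy labels," *AISTATS*, 2015.

[11] X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott, "Estimation of the label-noise transition matrix with performance guarantees via selective classification," arXiv:2609.39829, 2026.

[12] P. L. Bartlett and A. Tewari, "Sparseness vs estimating conditional probabilities: Some asymptotic results," *JMLR*, vol. 8, 2007.

[13] A. Rakhlin and K. Sridharan, "Online non-parametric regression," *COLT*, 2014.

[14] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

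[15] Z. Jia, Y. Polyanskiy, and A. Rakhlin, "A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity," arXiv preprint, 2025.

[16] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *Journal of the ACM*, vol. 44, 1997.

[17] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," *FOCS*, 2021.

[18] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, vol. 17, 2016.

[19] T. Lattimore and C. Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring," *COLT*, 2019.

[20] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," *NeurIPS*, 2018.

[21] K. Fan, "Minimax theorems," *Proc. National Academy of Sciences*, vol. 39, 1953.
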